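# Unavoidable jumps in the solutions to a system of first order H-J equations for debt management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the deterministic debt management game with currency devaluation studied by Marigonda and Nguyen. For any smooth repayment cost, small growth and salvage rates, and suitable bankruptcy data, we construct a family of smooth devaluation costs for which the jumps of the bond price on a fixed interval can be counted in *every* equilibrium. To leading order, their number is an explicit integral. Equilibria with Borel feedbacks exist throughout the family. For some of these costs, every equilibrium has infinitely many jumps, accumulating on a prescribed nowhere dense compact set, and a repayment feedback of unbounded variation. The examples satisfy the hypotheses of the existence theorem in arXiv:2102.03884, which therefore fails in its stated class of piecewise Lipschitz feedbacks.

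**Key words.** Hamilton-Jacobi equations, optimal debt management, equilibrium solutions, discontinuous prices

## 1 Introduction

We study the system

$$
\begin{cases}
rV=H(x,V',p),\\
(r+\lambda+v)\,p-(r+\lambda)=H_\xi(x,V',p)\,p',\\
v=\operatorname{argmin}_{w\ge0}\{c(w)-wxV'\},
\end{cases}\tag{1.1}
$$

with $V(0)=0$, $p(0)=1$, $V(x^*)=B$ and $p(x^*)=\theta$. It describes the equilibria of a game between a sovereign borrower and competitive lenders. The state $x$ is the ratio of debt to income. Bankruptcy occurs at $x^*$, costs the borrower $B$, and leaves the lenders a fraction $\theta$ of their capital. The unknowns are

- the minimal cost $V$ of the borrower, who spends a fraction $u$ of income on repayments at cost $L(u)$ and devalues at rate $v$ at cost $c(v)$;
- the bond price $p$, which anticipates devaluation and bankruptcy.

Models of this kind are analysed in [2, 3, 4, 8]. Without devaluation, Bressan, Marigonda, Nguyen and Palladino [2] construct a deterministic equilibrium whose price has at most one jump. With devaluation, Marigonda and Nguyen [9] solve (1.1) backward from $x^*$ and restart, with a jump in $p$, whenever $V$ meets the cost of keeping the debt constant. They bound the length of each piece from below [9, Lemma 3.9]. They conclude that finitely many pieces give an equilibrium with piecewise Lipschitz feedbacks [9, Theorem 3.5].

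It is observed in [9] that $p$ could have many discontinuities, but we know of no lower bound on their number. The jumps might also be an artefact of the construction, which another equilibrium could avoid.

We show that they can be unavoidable. Fix $r,\lambda>0$, a smooth cost $L$, and bankruptcy data and an interval $I$ as in (2.4). Let the growth rate $\mu$ and the salvage rate $\theta$ be small. To each small smooth profile $\omega\ge0$ with zeros only in $I$ we associate a smooth, uniformly convex cost $c$. Theorem 3.1 shows that in every equilibrium the number of price jumps in a compact interval $J\subset I\cap\{\omega>0\}$ is, to leading order,

$$
\frac{8r^2}{9\mu}\int_J\frac{L''(rx)}{L'(rx)}\cdot\frac{L'(rx)-\lambda xL''(rx)}{L'(rx)+rxL''(rx)}\cdot\frac{dx}{\omega(x)^2}.
$$

The feedbacks and the price are only assumed to be Borel. Theorem 3.2 provides an equilibrium in this class. Within this family of examples:

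- if $\omega$ has a zero, every equilibrium has infinitely many jumps and a repayment feedback of unbounded variation, so that [9, Theorem 3.5] does not hold as stated;
- the jumps can be forced to accumulate exactly on any nowhere dense compact subset of $I$, including a Cantor set of positive measure;
- the distance between jumps is of the order of the square of a transversality gap, so a quadratic estimate like the one in the proof of [9, Lemma 3.9] cannot be improved.

The gap measures the angle at which a backward solution leaves the curve of steady states. Growth increases it and anticipated devaluation decreases it. The second effect is missing in [9] (see Remark 2.2), and we choose $c$ so that the two almost cancel. A backward solution then returns to the curve very quickly. The main point is that an equilibrium must restart at this return: a Lyapunov function shows that a solution continued further never comes back and soon breaks down.

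Equilibria with infinitely many steps are known in discrete-time models without commitment [6, 7]. A forced accumulation of switches for smooth data also recalls Fuller's example in optimal control [5]. We do not use these works. The approximation and verification arguments in Section 3.4 follow [2, 9].

Section 2 defines the equilibria and the costs, and derives a normal form near the steady states. Section 3 proves the two theorems, and Section 4 draws the consequences above. Two technical lemmas are proved in the Appendix.

## 2 The model and the system of Hamilton-Jacobi equations

### 2.1 The deterministic problem and its equilibria

Let $r>\mu>0$ and $\lambda>0$, and set $a\doteq r+\lambda$ and $\kappa\doteq\lambda+\mu$. The debt-to-income ratio satisfies

$$
\dot x=f(x,p,u,v)\doteq\frac{ax-u}{p}-(\kappa+v)x,\qquad u\in[0,1[,\quad v\ge0.\tag{2.1}
$$

Let $T_b\le+\infty$ be the first time at which $x=x^*$. The borrower minimizes

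$$
\int_0^{T_b}e^{-rt}\,[L(u)+c(v)]\,dt+e^{-rT_b}B,\tag{2.2}
$$

and the fair price of a bond at time $t$ is

$$
\int_t^{T_b}a\,e^{-\int_t^s(a+v)}\,ds+\theta\,e^{-\int_t^{T_b}(a+v)}.\tag{2.3}
$$

The assumptions of [9] on the costs are the following.

**(A1)** $L\in C^2([0,1[)$, $L(0)=0$, $L'>0$, $L''>0$ and $L(1-)=+\infty$.

**(A2)** $c\in C^2([0,+\infty[)$, $c(0)=0$, $c'>0$ and $c''>0$.

**Definition 2.1 (Equilibrium).** Borel functions $u^*,v^*,p^*$ on $[0,x^*]$, with values in $[0,1[$, $[0,+\infty[$ and $]0,1]$ respectively, form an *equilibrium* if:

(i) The value function $V^*$ of (2.1)–(2.2) with $p=p^*(x)$ is continuous on $[0,x^*]$. The infimum is taken over measurable controls and locally absolutely continuous trajectories in $[0,x^*]$, and $V^*(x^*)=B$.

(ii) From each $x_0\in[0,x^*[$ there is an optimal solution of $\dot x=f(x,p^*(x),u^*(x),v^*(x))$ along which $p^*(x(t))$ equals (2.3) at all times. We call it an *equilibrium trajectory*.

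In [9, Definition 2.1] the pricing formula is imposed at every initial state, and hence on every tail of a closed-loop trajectory. That definition also requires $u^*,v^*$ to be piecewise Lipschitz and $p^*$ to be lower semicontinuous. We drop both requirements.

### 2.2 A family of devaluation costs

Fix $r,\lambda>0$ and $L\in C^\infty([0,1[)$ satisfying (A1). Write

$$
\ell_1(x)\doteq L'(rx),\qquad \ell_2(x)\doteq L''(rx),\qquad \chi(x)\doteq\frac{\ell_1-\lambda x\ell_2}{\ell_1+rx\ell_2}.
$$

Fix $0<x^\flat<x_-<x_+<x^*$ and $B$ such that

$$
ax^*<1,\qquad \chi>0\ \text{ on }[0,x^*],\qquad ax^\flat<rx^*,\qquad L(rx_+)<rB<L(rx^*),\tag{2.4}
$$

and set $I\doteq\,]x_-,x_+[$. Such a choice is always possible because $\chi(0)=1$. For $L(u)=-\ln(1-u)$ one has $\chi(x)=1-ax$, so any $x^*<1/a$ can be used.

All constants below, including those in $O(\cdot)$, depend only on these fixed data. We assume:

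**(A3)** $0<\varepsilon\le\varepsilon_0$, $0<\mu\le\varepsilon^2$ and $0<\theta\le\varepsilon_0$. The profile $\omega\in C^\infty([x^\flat,x^*])$ satisfies $0\le\omega\le\varepsilon$ and $|\omega'|\le1$. Its zero set $K$, possibly empty, is contained in $I$.

The constant $\varepsilon_0>0$ will be decreased finitely many times. We write $X\simeq Y$ if $X=(1+O(\varepsilon))Y$, and $X\asymp Y$ if $X=\sigma Y$ with $1/C\le\sigma\le C$.

Let $\bar v$ be the continuous function which vanishes on $[0,x^\flat]$ and solves

$$
x\bar v'=\mu\,(1-\omega)\,\frac{a+\bar v}{\kappa+\bar v}\qquad\text{on }[x^\flat,x^*].\tag{2.5}
$$

Set

$$
\bar p\doteq\frac a{a+\bar v},\qquad \bar u\doteq(r-\mu)x\bar p,\qquad \bar\xi\doteq\bar p\,L'(\bar u).
$$

Then $\bar v$ and $\bar v'$ are $O(\mu)$, so that $\bar\xi=\ell_1+O(\mu)$ and $(x\bar\xi)'=\ell_1+rx\ell_2+O(\mu)$. We **define** the devaluation cost by

$$
c(0)=0,\qquad c'(\bar v(x))=x\bar\xi(x)\quad\text{for }x\in[x^\flat,x^*].\tag{2.6}
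$$

On this interval,

$$
\frac1{c''(\bar v(x))}\simeq\frac{a\mu}{\lambda x(\ell_1+rx\ell_2)},\qquad -\bar p'(x)\simeq\frac\mu{\lambda x}.\tag{2.7}
$$

Extend $c$ smoothly to $[0,+\infty[$, keeping $c''$ within a factor $1\pm\varepsilon$ of $c''(\bar v(x^*))$ beyond $\bar v(x^*)$. Then (A2) holds and $c''\asymp1/\mu$.

The cost of using $(\bar u,\bar v)$ forever is $\bar V\doteq[L(\bar u)+c(\bar v)]/r$. Since $\bar p'/\bar p=-\bar v'/(a+\bar v)$, differentiation gives

$$
r\bar V'=\bar\xi\left(r-\mu+\frac{\kappa+\bar v}{a+\bar v}\,x\bar v'\right)>0.\tag{2.8}
$$

The *transversality gap* is therefore

$$
\delta\doteq\bar\xi-\bar V'=\begin{cases}\mu\bar\xi/r&\text{if }x<x^\flat,\\ \mu\,\omega\,\bar\xi/r&\text{if }x>x^\flat.\end{cases}\tag{2.9}
$$

Moreover $r\bar V=L(rx)+O(\mu)$, so (2.4) gives

$$
\bar V(x_+)+1/C\le B\le\bar V(x^*)-1/C.\tag{2.10}
$$

**Remark 2.2.** In [9] the solutions are restarted on a different curve $(W,p_c)$. There $p_c=a/(a+v_c)$, and $v_c$ minimizes $L\big(a(r-\mu)x/(a+v)\big)+c(v)$. When $v_c>0$, this means

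$$
c'(v_c)=\frac{r-\mu}{a+v_c}\;xp_c\,L'\big((r-\mu)xp_c\big).
$$

This minimization lets the price react to $v$. In an equilibrium the borrower takes $p^*(\cdot)$ as given, and the factor $(r-\mu)/(a+v_c)$ is absent, as in (2.6). The proof of [9, Proposition 3.4] identifies the two rates and obtains a gap which is always positive. Lemma 3.4 below shows that steady states lie on $(\bar V,\bar p)$. The slope (2.8) of this curve contains an additional term in $\bar v'$, which can close the gap.

### 2.3 Properties of $H$ and a normal form near the steady states

The Hamiltonian is $H(x,\xi,p)\doteq\min_{u,v}\{L(u)+c(v)+\xi f(x,p,u,v)\}$. The minimizers are unique. The first is $u=(L')^{-1}(\xi/p)$ if $\xi>pL'(0)$, and $u=0$ otherwise. The second is $v=g(x\xi)$, where $g$ vanishes up to $c'(0)$ and equals $(c')^{-1}$ beyond it. Note that $0\le g'\le C\mu$ and that $\bar v=g(x\bar\xi)$ on $[0,x^*]$.

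The function $H$ is concave in $\xi$, and has the locally Lipschitz gradient

$$
H_\xi=f(x,p,u,v),\qquad H_x=\Big(\frac ap-\kappa-v\Big)\xi,\qquad H_p=(u-ax)\frac{\xi}{p^2}.
$$

**Lemma 2.3.** *Let $0<x\le x^*$ and $0<p\le1$.*

1. *If $H(x,\xi,p)\ge0$, then $0\le\xi\le Cp$ and $g(x\xi)\le C\mu$.*
2. *The maximum $H^{\max}(x,p)$ of $H(x,\cdot,p)$ is attained at a single point $\xi^\sharp$. The corresponding controls $u^\sharp,v^\sharp$ satisfy $f=0$, $rx/2\le u^\sharp\le ax$ and $\xi^\sharp=pL'(u^\sharp)$. As functions of $(x,p)$, $\xi^\sharp$ and $u^\sharp$ are $C$-Lipschitz and $v^\sharp$ is $C\mu$-Lipschitz. Moreover $H^{\max}=L(u^\sharp)+c(v^\sharp)\le L(ax)$, and*
$$
H^{\max}_x=\big(a-(\kappa+v^\sharp)p\big)L'(u^\sharp),\qquad H^{\max}_p=-(\kappa+v^\sharp)\,xL'(u^\sharp).\tag{2.11}
$$
3. *If $H(x,\xi,p)\ge0$ and $b=H_\xi(x,\xi,p)$, then*
$$
x|\xi-\xi^\sharp|\le C|b|,\qquad H^{\max}-H\le(\xi^\sharp-\xi)\,b.\tag{2.12}
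$$

The proof is in the Appendix. Since $f(x,\bar p,\bar u,\bar v)=0$, we have $\bar\xi=\xi^\sharp(x,\bar p)$ and $r\bar V=H^{\max}(x,\bar p)$.

**Definition 2.4.** A *characteristic* is a locally absolutely continuous curve $t\mapsto(x,V,p)\in\,]0,x^*]\times[0,+\infty[\,\times\,]0,1]$ such that, for some measurable $\xi(t)$ and almost every $t$,

$$
rV=H(x,\xi,p),\qquad \dot x=b\doteq H_\xi(x,\xi,p),\qquad \dot V=\xi b,\qquad \dot p=(a+g(x\xi))p-a.
$$

This formulation allows the speed $b$ to vanish on an arbitrary set of times. Where $rV<H^{\max}$, let $F^-(x,V,p)$ be the root $\xi<\xi^\sharp$ of $H=rV$. In this region, the characteristics with $b>0$ are the time parametrizations of the solutions of the locally Lipschitz system

$$
V'=F^-(x,V,p),\qquad p'=\frac{(a+g(xF^-))p-a}{H_\xi(x,F^-,p)}.\tag{2.13}
$$

We measure the distance from the steady states by

$$
q\doteq\bar p(x)-p,\qquad D\doteq\bar V(x)-V,\qquad P\doteq\frac{H^{\max}(x,p)}r-\bar V(x),\qquad E\doteq D+P.
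$$

By (2.11), $P\asymp xq$. Along a characteristic $E\ge0$, with equality exactly when $b=0$. Set $x_\circ\doteq(x^\flat+x_-)/2$.

**Lemma 2.5 (Normal form).** *Almost everywhere along a characteristic,*

$$
\dot q=(a+O(\mu))\,q+O(\mu)\,b.\tag{2.14}
$$

*At almost every time when $x\ge x^\flat$, $E\le\mu$ and $|P|\le\mu$,*

$$
E=kb^2,\qquad \dot D=-\big(\delta-\gamma b+O(|P|)\big)\,b,\qquad \dot P=AP-\mu nb,\tag{2.15}
$$

*with $k\simeq\ell_2/(2r)$, $\gamma\simeq\ell_2$, $A\simeq a$ and $n\asymp1$. If moreover $x\ge x_\circ$, then $n\simeq\ell_1\chi/r$.*

*Proof.* **1.** Let $v=g(x\xi)$. Since $(a+\bar v)\bar p=a$ and $v^\sharp-\bar v=O(\mu|q|)$, we have

$$
-\dot p=(a+O(\mu))\,q+p\,(v^\sharp-v).\tag{2.16}
$$

By (2.12), $v^\sharp-v=O(\mu|b|)$. As $\dot q=\bar p'b-\dot p$, this proves (2.14).

**2.** In the region considered in (2.15), $q=O(\mu)$ and $\xi^\sharp=\ell_1+O(\mu)$. For almost every $\xi$ in a neighborhood of $\ell_1(x)$ of fixed size,

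$$
-H_{\xi\xi}=\frac1{p^2L''(u)}+x^2g'(x\xi)=\frac1{\ell_2}+O(\mu+|\xi-\xi^\sharp|).
$$

By concavity, $E\le\mu$ implies $|\xi-\xi^\sharp|\le C\sqrt\mu\le C\varepsilon$. Integrating once and twice gives $\xi^\sharp-\xi=\gamma b$ and $E=kb^2$. The formula for $\dot D=(\bar V'-\xi)b$ follows, because $\bar\xi-\xi^\sharp=O(|P|)$.

**3.** We can write $v^\sharp-v=\tilde g\,x\gamma b$, where $\tilde g$ is an average of $g'$ over points within $O(\varepsilon)$ of $x\bar\xi(x)$. By (2.7),

$$
0\le\tilde g\le(1+C\varepsilon)\,\frac{a\mu}{\lambda x(\ell_1+rx\ell_2)}.
$$

If $x\ge x_\circ$, these points all exceed $c'(0)$, and $\tilde g$ equals the right-hand side up to a factor $1+O(\varepsilon)$. Now

$$
\frac\mu{\lambda x}-\frac{a\mu\,x\ell_2}{\lambda x(\ell_1+rx\ell_2)}=\frac{\mu\chi}{\lambda x}.
$$

Hence (2.7) and (2.16) give $\dot q=(a+O(\mu))q-\mu\tilde nb$, with $\tilde n\asymp1$, and with $\tilde n\simeq\chi/(\lambda x)$ if $x\ge x_\circ$.

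Finally, regard $P$ as a function of $(x,q)$. By (2.11), $P_q\simeq\lambda x\ell_1/r$ and $P_x=O(|q|)$, and $P$ vanishes at $q=0$. Since $b=O(\varepsilon)$, the chain rule gives the last identity in (2.15). ∎

The next lemma, also proved in the Appendix, links Definitions 2.1 and 2.4.

**Lemma 2.6.** *Consider any equilibrium.*

1. *On an open interval where $p^*$ is continuous, $V^*$ is locally Lipschitz, and $rV^*\le H(x,(V^*)',p^*)$ at its points of differentiability.*
2. *Every equilibrium trajectory is monotone, and $(x,V^*(x),p^*(x))$ is a characteristic while $x>0$. Once at $x=0$, the trajectory stays there, with $V^*=0$ and $p^*=1$.*

Given an equilibrium, we regard $q,D,P,E$ as functions of $x$, all equal to zero at $x=0$. The function $D$ is continuous.

## 3 The jumps of an equilibrium solution

Define

$$
h(x)\doteq\frac{9\mu}{8r^2}\cdot\frac{\ell_1(x)\,\omega(x)^2}{\ell_2(x)\,\chi(x)}.\tag{3.1}
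$$

**Theorem 3.1.** *Assume (2.4) and (A3), with $\varepsilon_0$ small enough, and let $c$ be given by (2.6). Let $(u^*,v^*,p^*)$ be any equilibrium, and let $\mathcal J$ be the set of points of $I$ at which $p^*$ is discontinuous.*

(i) *$\mathcal J$ is disjoint from $K$, and its set of accumulation points in $I$ is $\partial K$. At every point of $\mathcal J\cup K$ one has $(V^*,p^*)=(\bar V,\bar p)$, and the equilibrium trajectory is constant.*

(ii) *For every compact interval $J\subset I\setminus K$,*
$$
\left|\,\#(\mathcal J\cap J)-\int_J\frac{dx}{h(x)}\right|\le1+C\varepsilon\int_J\frac{dx}{h(x)}.
$$

(iii) *At each $z\in\mathcal J$ one has $p^*(z-)-p^*(z+)\asymp\mu^2\omega(z)^2$. The oscillation of $u^*$ in every neighborhood of $z$ is at least $\mu\omega(z)/C$. If $K\ne\emptyset$, then $u^*$ has infinite total variation on $I$.*

**Theorem 3.2.** *Under the same assumptions there is an equilibrium such that $p^*$ is nonincreasing, $V^*$ is Lipschitz and strictly increasing, and $V^*\le\bar V$.*

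### 3.1 Equilibrium trajectories

We first show that bankruptcy, when it occurs, occurs quickly.

**Lemma 3.3.** *Suppose that a characteristic on $[0,T]$, with $b\ge0$, ends at $(x^*,B,\theta)$. Then $T\le C\theta^{1/3}$, and along it*

$$
\theta\le p\le C\theta^{1/3},\qquad V\ge B-C\theta^{1/3},\qquad x\ge1/C,\qquad P\ge1/C.
$$

*Proof.* Set $\tau=T-t$. Since $\dot p\ge-a$ and $\dot V=rV-L(u)-c(v)\le rV$, we have $p\le\theta+a\tau$ and $V\ge Be^{-r\tau}$. For $\tau\le1$, the inequality $rV\le L(ax)$ then gives $x\ge1/C$.

Choose the constants $\tau_0\le1$ and $\varepsilon_0$ so small that, for $\tau\le\tau_0$,

$$
\frac ap-\kappa-v^\sharp-r\ge\frac a{2p},\qquad \dot p\le-\frac a2.
$$

Using $0\le\xi\le\xi^\sharp$, (2.11) and (2.12), we obtain

$$
r\dot E=(H_x^{\max}-r\xi)\,b+H_p^{\max}\,\dot p\ \ge\ \frac a{2p}\,\xi^\sharp b+\frac1C\ \ge\ \frac{a\,rE}{2(\theta+a\tau)}+\frac1C.
$$

Thus $\frac d{d\tau}\big(E\sqrt{\theta+a\tau}\big)\le-\sqrt\tau/C$. Since $0\le E\le C$, it follows that $\min\{T,\tau_0\}^{3/2}\le C\sqrt\theta$. For small $\varepsilon_0$ this gives $T\le C\theta^{1/3}<\tau_0$. The other bounds follow, the last one from $P\asymp xq$. ∎

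Next we show that the debt is never reduced.

**Lemma 3.4.** *Let an equilibrium trajectory have $T_b=+\infty$ and limit $z$. Then it is nondecreasing, and*

$$
|q(x(t))|\le C\mu\,|z-x(t)|,\qquad D(z)=0,\qquad z<x^*.\tag{3.2}
$$

*Proof.* **1.** The function $q$ is a bounded solution of (2.14) on $[0,+\infty[$. Hence $|q|\le C\mu\int_t^\infty|b|$, which is the first claim in (3.2) because the trajectory is monotone. It follows that $P\to0$ and $E\to D(z)$. By (2.12), $0\le E\le C|b|$, and $b$ is integrable. Therefore $D(z)=0$, and (2.10) gives $z<x^*$.

**2.** Suppose that the trajectory is nonincreasing and not constant. Restrict it to $[t_0,+\infty[$, where $x(t_0)>z$ is so close to $z$ that $E$ and $|q|$ remain as small as needed. Two cases can occur.

- If $z\ge x^\flat$, then (2.15) applies, and $P(t)=\int_t^\infty e^{-\int_t^sA}\,\mu nb\,ds\le0$.
- If $z<x^\flat$, we may assume that $x<x^\flat$ and $x\xi<c'(0)$. For $z=0$ this holds because $\xi$ is bounded. For $z>0$ it holds because $\xi$ is close to $\bar\xi(z)$, and $z\bar\xi(z)<c'(0)$. Hence $v=0$, $p=1$ and $P=q=0$.

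In both cases $D=E-P\ge|P|$ and $|q|\le CD$. Since $b\le0$ and $\delta\ge0$,

$$
\xi\ge\xi^\sharp\ge\bar\xi-CD\ge\bar V'-CD,\qquad\text{so that}\qquad \dot D=(\xi-\bar V')|b|\ge-CD|b|.
$$

As $D\ge0$, $D\to0$ and $b$ is integrable, Gronwall's lemma gives $D\equiv0$. Then $E\equiv0$, and so $b=0$ almost everywhere. This contradicts $x(t_0)>z$. ∎

### 3.2 Backward solutions from a steady state

The following estimate is the core of the proof. Set $\Gamma\doteq\sqrt{2\ell_1\ell_2\chi}$.

**Proposition 3.5.** *There are constants $s_0,d_0>0$ with the following property. Let an equilibrium trajectory with $T_b=+\infty$ start at $x_0$ and tend to $z>x_0$, where $z\ge x_-$. Then it reaches $z$ in finite time, $z-x_0\le C\mu$, $P(z)=0$, and $P>0$ on $[x_0,z[$. At a point $x=z-\mu s\in[x_0,z]$:*

1. *If $s\le s_0$, then $E\asymp P\asymp\mu^2s$ and*
$$
D=\mu^2s\left[\frac{\delta(z)}\mu-\frac23\big(1+O(\varepsilon+\sqrt s)\big)\,\Gamma(z)\sqrt s\right],\tag{3.3}
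$$
*where the factor $1+O(\varepsilon+\sqrt s)$ lies in $[\frac12,\frac32]$.*
2. *If $s\ge s_0$, then $D\le-d_0\mu^2$.*

*Proof.* **1.** Reverse time, writing $\tau=-t\le0$, and rescale:

$$
x=z-\mu s,\qquad (b,\delta)=\mu\,(\hat b,\hat\delta),\qquad (D,P,E)=\mu^2(\hat D,\hat P,\hat E).
$$

By Lemma 3.4, $\hat b\ge0$, and $s,\hat D,\hat P\to0$ as $\tau\to-\infty$. We work on the maximal interval starting from $-\infty$ on which $x>x_\circ$, $E<\mu$ and $|P|<\mu$. We shall see that $s$, $\hat E$ and $\hat P$ are bounded there by a constant. For small $\mu$, the interval is therefore all of $]-\infty,0]$.

With primes denoting derivatives in $\tau$, (2.15) becomes

$$
s'=\hat b,\qquad \hat E=k\hat b^2,\qquad \hat D'=\big(\hat\delta-\gamma\hat b+O(\mu|\hat P|)\big)\hat b,\qquad \hat P'=n\hat b-A\hat P.\tag{3.4}
$$

Here $0\le\hat\delta\le C\varepsilon$ and $\hat\delta=\hat\delta(z)+O(\mu s)$. The last equation shows that $0\le\hat P\le Cs$, and that $\hat P>0$ when $s>0$. Adding the last two equations gives

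$$
\hat E'=\big(n+\hat\delta-\gamma\hat b+O(\mu\hat P)\big)\hat b-A\hat P\le C\hat b.\tag{3.5}
$$

Hence $\hat E\le Cs$ and $\hat b\le C\sqrt s$.

**2.** We show that the term $A\hat P$ in (3.5) is negligible for $s\le s_0$, where $s_0\le1$ is a small constant. Let $M(\tau)$ be the supremum of $\hat E^{1/2}$ on $]-\infty,\tau]$. Since $\hat\delta\ge0$ and $\hat P=\hat E-\hat D$,

$$
(-\hat D)'\le C\big(M+(-\hat D)^+\big)\hat b.
$$

Gronwall's lemma gives $-\hat D\le CsM$, that is, $\hat P\le\hat E+CsM$. At almost every time when $\hat E^{1/2}\ge M/2$ we thus have $\hat P\le C\sqrt s\,\hat b$, and consequently

$$
\hat E'=\big(n+\hat\delta+O(\sqrt s)\big)\hat b,\qquad \hat P'=\big(n+O(\sqrt s)\big)\hat b.\tag{3.6}
$$

Choose $s_0$ so that both coefficients are positive.

Suppose that $\hat E(\tau_1)<M(\tau_1)^2$ at some time with $s(\tau_1)\le s_0$. Then the supremum is positive and is attained at some $\tau_2<\tau_1$. By (3.6), $\hat E$ increases strictly just after $\tau_2$, which is a contradiction. Therefore $\hat E=M^2$, and (3.6) holds almost everywhere while $s\le s_0$.

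**3.** Integrating (3.6), we find that $\hat E$ and $\hat P$ both have the form $(1+O(\varepsilon+\sqrt s))\,\ell_1(z)\chi(z)\,s/r$. Since $\hat E=k\hat b^2$, it follows that

$$
\gamma\hat b=\big(1+O(\varepsilon+\sqrt s)\big)\Gamma(z)\sqrt s.
$$

Inserting this in (3.4) and integrating gives (3.3). After decreasing $s_0$ and $\varepsilon_0$, all these factors lie in $[\frac12,\frac32]$. This proves item 1. Since $s'\ge\sqrt s/C$, the point $z$ is reached in finite time, and $P(z)=0$ by (3.2).

**4.** The constant $s_0$ is now fixed. Assume that $s$ reaches $s_0$. For small $\varepsilon_0$, (3.3) gives $\hat D\le-2d_0$ at that time, with a constant $d_0>0$. Consider

$$
\Lambda\doteq\hat D+\alpha\hat E=(1+\alpha)\hat D+\alpha\hat P,
$$

where $\alpha\in\,]0,1]$ is so small that $\Lambda\le-d_0$ at $s=s_0$.

As long as $\Lambda\le-d_0/2$, we have $\hat D\le-d_0/2$, and so $\hat P\ge k\hat b^2+d_0/2$. Then $\hat P'\le C\hat P^{1/2}-A\hat P$, which gives $\hat E\le\hat P\le C$. With constants independent of $\alpha$, the arithmetic-geometric mean inequality yields

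$$
\Lambda'\le C(\varepsilon+\alpha)\hat b-\gamma\hat b^2-\frac{\alpha Ad_0}2\le\Big(C(\varepsilon+\alpha)-\frac{\sqrt\alpha}C\Big)\hat b.
$$

Fix $\alpha$ small, and then take $\varepsilon_0\le\alpha$. We get $\Lambda'\le-\alpha\hat b$. Hence the condition $\Lambda\le-d_0/2$ is never violated, and

$$
-C\le-\hat P\le\hat D\le\Lambda\le-d_0-\alpha(s-s_0).
$$

This proves item 2, and also the bound $s\le C$ announced in step 1. ∎

### 3.3 Proof of Theorem 3.1

**1.** For each $x_0<x^*$ choose an equilibrium trajectory, and let $Z(x_0)\ge x_0$ be its terminal point. By Lemma 3.4, either it ends in bankruptcy, or $Z(x_0)<x^*$ and $D(Z(x_0))=0$.

Call $z\in[x_-,x^*]$ a *target* if $Z(x_0)=z$ for some $x_0<z$, and let $z'$ be the infimum of these points $x_0$. The price is continuous along trajectories, so $P$ is continuous on $]z',z]$. By Lemma 3.3 and Proposition 3.5, $P>0$ on $]z',z[$, and $P(z)=0$ if $z<x^*$. We claim that

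$$
D(z')=0.\tag{3.7}
$$

This is clear if $z'=0$. Otherwise take $x_0<z'$. By definition $Z(x_0)\ne z$. If $Z(x_0)\in\,]z',z[$, then (3.2) and continuity give $P(Z(x_0))=0$, which is false. If $Z(x_0)>z$, then Lemma 3.3 or Proposition 3.5 gives $P(z)>0$, which is also false. Thus $Z(x_0)$ is a zero of $D$ in $[x_0,z']$. Letting $x_0\to z'-$ proves (3.7).

**2.** Suppose that $z=x^*$ is a target. By (3.7) and Lemma 3.3, $\bar V(z')\ge B-C\theta^{1/3}$, and so $z'>x_+$ by (2.10). Hence no trajectory starting in $I$ ends in bankruptcy.

If $z<x^*$ is a target, we call $]z',z[$ a *step*. The steps are pairwise disjoint, because $P$ is positive on each of them and vanishes at their right endpoints.

Set $\bar s=(z-z')/\mu>0$. By (3.7) and item 2 of Proposition 3.5, $\bar s\le s_0$. Letting $s\to\bar s$ in (3.3), we obtain

$$
\frac{\omega(z)\bar\xi(z)}r=\frac23\big(1+O(\varepsilon+\sqrt{\bar s})\big)\Gamma(z)\sqrt{\bar s}.
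$$

Therefore $\omega(z)>0$, $\sqrt{\bar s}=O(\varepsilon)$, and $z-z'\simeq h(z)$. Since $|\omega'|\le1$, we have $\omega\simeq\omega(z)$ and $h\simeq h(z)$ on $[z',z]$. In particular,

$$
[z',z]\cap K=\emptyset,\qquad \int_{z'}^z\frac{dx}{h(x)}\simeq1.\tag{3.8}
$$

**3.** If $x_0\in I$ lies in the closure of no step, then its trajectory is constant, and $(V^*,p^*)=(\bar V,\bar p)$ at $x_0$ by (3.2). This applies to every point of $K$.

Such points cannot fill an open interval on which $\omega>0$. Indeed, on that interval Lemma 2.6 would give $H^{\max}(x,\bar p)=r\bar V\le H(x,\bar V',\bar p)$. This forces $\bar V'=\bar\xi$, contrary to (2.9). Hence the steps are dense in $I\setminus K$. Their lengths are locally bounded below there, so their closures form a locally finite tiling of $I\setminus K$.

**4.** By Proposition 3.5, $q(x)\asymp\mu(z-x)$ on each $]z',z]$. At the common endpoint $z$ of two steps we thus have

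$$
q(z-)=q(z)=0,\qquad q(z+)\asymp\mu^2\omega(z)^2.
$$

Also $D(z)=0$, and the trajectory from $z$ is constant, since a nonconstant one would require $P(z)>0$.

Inside the steps $p^*$ is continuous. It is also continuous at the points of $K$, because $0\le q\le C\mu^2\omega^2$ on $I$. Thus $\mathcal J$ is exactly the set of endpoints of steps which lie in $I$.

This set is locally finite in $I\setminus K$ and does not meet $K$. A point of $\partial K$ is a limit of points $y\notin K$, and each such $y$ lies within $C\mu\omega(y)^2$ of $\mathcal J$. This proves (i).

If $\#(\mathcal J\cap J)=N$, then $J$ contains at least $N-1$ steps and is covered by the closures of at most $N+1$ steps. So (ii) follows from (3.8).

**5.** At almost every point $x$ of a step,

$$
p^*b=(u^\sharp-u^*)+xp^*(v^\sharp-v^*),\qquad v^\sharp-v^*=O(\mu b),\qquad u^\sharp-\bar u=O(q)=O(b^2).
$$

Hence $\bar u-u^*\asymp b\asymp\sqrt{\mu(z-x)}$. This quantity tends to zero at the right end of the step, and is of order $\mu\omega(z)$ at the left end. The bound on the oscillation of $u^*$ follows.

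Since $\mu\omega(z)\asymp\int_{z'}^zdx/\omega$, the total variation of $u^*$ on $I$ is at least

$$
\frac1C\sum_{z\in\mathcal J}\int_{z'}^z\frac{dx}{\omega(x)}.
$$

If $K\ne\emptyset$, these steps tile an interval $]\max K,\max K+\eta[$ for some $\eta>0$. There $\omega(x)\le x-\max K$, so the sum diverges. ∎

### 3.4 Construction of an equilibrium

*Proof of Theorem 3.2.* **1.** Solve (2.13) backward from $(x^*,B,\theta)$, where $D>0$. By Lemma 3.3, the solution stays in a compact subset of $\{E>0\}$ as long as $D\ge0$. It therefore reaches a first point $x_1$ where $D=0$, and $x_1>x_+$ by (2.10).

**2.** Let $z\in\,]x^\flat,x_1]\setminus K$. We use the scaling of Proposition 3.5, with $s$ as the independent variable. Solve (2.13) backward from $\hat D=\eta$ and $\hat P=0$, where $0<\eta\le\hat\delta(z)^3$. Continue as long as $\hat D>0$, $x\ge x^\flat$, and $s$ is below a small constant.

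By (3.4), $0\le\hat P\le Cs$ and $\hat P\le\hat E=k\hat b^2\le\eta+Cs$. Thus

$$
\frac{d\hat P}{ds}=n+O(\hat b),\qquad \frac{d\hat E}{ds}=n+\hat\delta+O(\hat b).
$$

It follows that $\hat E\asymp\eta+s$, and then that

$$
\hat\delta(z)-C\sqrt{\eta+s}\ \le\ \frac{d\hat D}{ds}\ \le\ \hat\delta(z)-\frac{\sqrt s}C.
$$

Unless $x^\flat$ is reached first, $\hat D$ vanishes at some $s\asymp\hat\delta(z)^2$.

Let $\eta\to0$. The Arzelà–Ascoli theorem gives a $C$-Lipschitz pair $(V,p)$ on an interval $[z',z]\subset[x^\flat,z]$, with the following properties:

- it solves (2.13) on $]z',z[$, with $D\ge0$, $P\ge0$ and $E\ge\mu(z-x)/C$;
- $D(z)=P(z)=0$ and $z-z'\le C\mu\omega(z)^2$;
- either $z'=x^\flat$, or $D(z')=0$ and $z-z'\ge\mu\omega(z)^2/C$.

Call such a pair an *arc*. The domain of an arc does not meet $K$, and the listed properties pass to uniform limits.

**3.** Starting at any $z\in\,]x^\flat,x_1]\setminus K$, place arcs one after another toward the left. If $K$ has points below $z$, the endpoints decrease to the largest such point. Otherwise they reach $x^\flat$ after finitely many arcs. Starting from $x_1$, this tiles the last component of $]x^\flat,x_1]\setminus K$.

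For any other component, start from a sequence of points increasing to its right endpoint. Away from $K$, the number of arcs is locally bounded, uniformly along the sequence. A diagonal subsequence therefore converges to a tiling of the whole component by arcs.

**4.** If the leftmost arc has $D(x^\flat)=0$, set $y=x^\flat$. Otherwise continue it backward by (2.13) as long as $D>0$. The conditions $\frac12\le p\le1$ and $V>0$ are preserved, because $0\le v\le C\mu$ and $F^-(x,0,p)=0$. Hence $E\ge D>0$, and the solution extends down to a point $y\ge0$ where $D$ tends to zero.

If $y>0$, cover $]0,y]$ by the solution without devaluation from [2]. In reversed time $\tau\ge0$, it is given by

$$
p=1,\qquad \xi=\bar\xi(y)e^{-\mu\tau},\qquad x'=-b=u-(r-\mu)x,\qquad x(0)=y,\qquad rV=H(x,\xi,1),
$$

where $u$ is the minimizing control. This control is nonincreasing in $\tau$, strictly decreasing at first, and eventually zero. Since $b(0)=0$ and $b'=-(r-\mu)b-u'$, we have $b>0$ for $\tau>0$, and $x$ decreases to $0$. Moreover $x\xi\le c'(0)$, so that $v=0$, and differentiation gives $dV/d\tau=-\xi b$. Thus (2.13) holds, with $D=E\ge0$.

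**5.** Let $R$ consist of $0$, the set $K$, and the endpoints, other than $x^*$, of the pieces just constructed. On $R$ set $(V^*,p^*,u^*,v^*)=(\bar V,\bar p,\bar u,\bar v)$. On each piece use the solution of (2.13) and the corresponding minimizing controls.

The function $D$ is nonnegative, vanishes on $R$, and is Lipschitz on the closure of each piece with a uniform constant. Hence $V^*\le\bar V$ and $V^*$ is Lipschitz. At a point of $K$ where $V^*$ is differentiable, $(V^*)'=\bar V'=\bar\xi$. Since $R\setminus K$ is countable, we conclude that

$$
rV^*=H(x,(V^*)',p^*)\ \text{ a.e.},\qquad rV^*\le H^{\max}(x,p^*)\ \text{ on }]0,x^*].\tag{3.9}
$$

Also $(V^*)'>0$ almost everywhere. By (2.16), $p^*$ is nonincreasing on each piece. Since $p^*\le\bar p$ with equality on $R$, and $\bar p$ is nonincreasing, $p^*$ is nonincreasing on $[0,x^*]$.

**6.** From a point of $R$ take the constant trajectory. From a point inside a piece, follow the characteristic to the right endpoint, and stay there unless it is $x^*$. Along these trajectories $V^*$ and $p^*$ are bounded, and

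$$
\dot V=rV-L(u)-c(v),\qquad \dot p=(a+v)p-a.
$$

Hence the cost is $V^*(x_0)$, and the price equals (2.3) at all times.

It remains to prove optimality. Along any admissible trajectory we claim that, almost everywhere,

$$
L(u)+c(v)+\frac d{dt}V^*(x(t))\ge rV^*(x(t)).
$$

We have $\dot x=0$ almost everywhere on the preimage of a null set. At almost every time with $\dot x\ne0$, the claim thus follows from the first relation in (3.9). If $\dot x=0$ and $x>0$, the derivative vanishes and $L(u)+c(v)\ge H^{\max}\ge rV^*$. The case $x=0$ is trivial. Multiplying by $e^{-rt}$ and integrating shows that the cost is at least $V^*(x_0)$. ∎

## 4 Dependence on $\omega$

In addition to (A1)–(A2), the hypotheses of [9, Theorem 3.5] are

$$
W(x^*)>B,\qquad \theta\le p_c(x^*),\tag{4.1}
$$

where $p_c$ is as in Remark 2.2 and $rW=H^{\max}(x,p_c)$.

They hold for all our examples if $\varepsilon_0$ is small. Indeed, by (2.10) and (2.11),

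$$
rW(x^*)\ge H^{\max}(x^*,1)\ge r\bar V(x^*)-C\mu>rB.
$$

The other expression for $W(x^*)$, in [9, (3.22)], is the cost of a constant strategy at price $p_c$, and is therefore no smaller. Next, comparison with $v=0$ in the minimization defining $v_c(x^*)$ gives $x^\flat L'(0)\,v_c\le c(v_c)\le L(rx^*)$. Hence $p_c(x^*)\ge1/C\ge\theta$. Finally, $ax^\flat<rx^*$ implies $ac'(0)<(r-\mu)x^*L'((r-\mu)x^*)$. Thus $p_c(x^*)<1$, which is the case considered in [9].

**Corollary 4.1 (No piecewise Lipschitz equilibrium).** *Fix $r,\lambda>0$, a smooth $L$ satisfying (A1), and data satisfying (2.4). Let $\mu,\theta>0$ be sufficiently small. For every nonempty, nowhere dense compact set $K\subset I$, there is a uniformly convex $c\in C^\infty([0,+\infty[)$ such that:*

(i) *(A2) and (4.1) hold, and equilibria in the sense of Definition 2.1 exist.*

(ii) *In every equilibrium, the discontinuities of $p^*$ accumulate in $I$ exactly on $K$. The feedback $u^*$ has infinitely many discontinuities and infinite total variation.*

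*In particular, no equilibrium has piecewise Lipschitz feedbacks. If $K$ is uncountable, then $[0,x^*]$ cannot even be covered by countably many intervals in whose interiors $u^*$ is continuous.*

*Proof.* Let $\omega$ be a small multiple of a smooth nonnegative function with zero set $K$. Apply Theorems 3.1 and 3.2 with $\varepsilon=\varepsilon_0$, noting that $\partial K=K$. For the last claim, an open interval on which $u^*$ is continuous contains no point of $\mathcal J$, and hence no point of $K$. Countably many intervals of the stated kind thus cover only countably many points of $K$. ∎

**Corollary 4.2 (Optimality of the quadratic estimate).** *With the same fixed data and the same $\mu,\theta$, let $\omega\equiv\eta\in\,]0,\varepsilon_0]$. Then $\delta\asymp\mu\eta$ on $I$, and in every equilibrium the number of price jumps in $I$ is finite and satisfies*

$$
\#\mathcal J\asymp\frac1{\mu\eta^2}\asymp\frac{\mu}{(\inf_I\delta)^2}.
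$$

*Here $c'(0)$ does not depend on $\eta$, and $c''\asymp1/\mu$ uniformly in $\eta$.*

*Proof.* Use (2.9), and apply Theorem 3.1(ii) to compact intervals exhausting $I$. ∎

For fixed $\mu$, an upper bound on the number of jumps in terms of the gap therefore cannot grow more slowly than the inverse square of the gap, whichever equilibrium is selected. Nor can the number of jumps be bounded in terms of the other data, $c'(0)$, and upper and lower bounds on $c''$.

**Remark 4.3.** Infinitely many jumps in $I$ occur here only when $\omega$ touches zero. We do not claim that this happens for an open set of costs. Replacing $\omega$ by $\omega+\eta$, with $\eta>0$ small, makes the number finite. By Theorem 3.1(ii), it then tends to infinity as $\eta\to0$, uniformly over all equilibria. If $\omega$ has a single zero, at which $\omega''>0$, the number of jumps is of exact order $\eta^{-3/2}$ for fixed $\mu$ and $\omega$.

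## 5 Appendix

*Proof of Lemma 2.3.* **1.** If $\xi<0$, then $H=(a/p-\kappa)x\xi<0$. If $\xi\ge0$, fix $u_1\in\,]ax^*,1[$. The controls $(u_1,0)$ give $H\le L(u_1)-(u_1-ax^*)\xi/p$. This proves item 1. It also shows that the minimizing $u$ is bounded away from $1$ when $H\ge0$.

**2.** By item 1 and $H(x,0,p)=0$, the maximum is attained. At a maximum point $H_\xi=f=0$, so that

$$
u^\sharp=ax-(\kappa+v^\sharp)xp\in[rx/2,ax],\qquad \xi^\sharp=pL'(u^\sharp),\qquad v^\sharp=g(x\xi^\sharp).
$$

The differences between two solutions of these equations satisfy

$$
|\Delta\xi^\sharp|+|\Delta u^\sharp|\le C\big(|\Delta x|+|\Delta p|+|\Delta v^\sharp|\big),\qquad |\Delta v^\sharp|\le C\mu\big(|\Delta x|+|\Delta\xi^\sharp|\big).
$$

For small $\mu$ this gives uniqueness and the Lipschitz bounds. The envelope theorem gives (2.11). The controls $((a-\kappa p)x,0)$ satisfy $f=0$, and hence $H^{\max}\le L(ax)$.

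**3.** The second inequality in (2.12) follows from concavity. For the first, write $pb=(u^\sharp-u)+xp(v^\sharp-v)$. The two terms have the same sign, so $|u^\sharp-u|\le|b|$. If $u>0$, then $|\xi-\xi^\sharp|=p\,|L'(u)-L'(u^\sharp)|\le C|b|$. If $u=0$, then $|b|\ge rx/2$, while $|\xi-\xi^\sharp|\le C$. ∎

We use two standard facts about an absolutely continuous function $x(\cdot)$; see [10]. First, $\dot x=0$ almost everywhere on the preimage of a null set. Second, $\int_{t_1}^{t_2}\varphi(x)\dot x\,dt=\int_{x(t_1)}^{x(t_2)}\varphi$ for every bounded Borel function $\varphi$. The monotonicity in step 2 below is classical [1].

*Proof of Lemma 2.6.* **1.** Where $p^*$ is continuous, every constant control has local $C^1$ trajectories, by Peano's theorem. On a compact subinterval, the control $(0,0)$ moves $x$ to the right, and $(0,v)$ with $v$ large moves it to the left. Both have speed bounded below and bounded running cost. The dynamic programming principle then shows that $V^*$ is locally Lipschitz. At a point of differentiability it also gives $rV^*\le L(u)+c(v)+(V^*)'f$ for all $(u,v)$. This proves item 1.

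**2.** Consider an equilibrium trajectory, and let $\varphi$ be the sign of the closed-loop vector field. If $x(t_1)=x(t_2)$, then $\int_{t_1}^{t_2}|\dot x|=\int_{t_1}^{t_2}\varphi(x)\dot x=0$. The level sets of $x(\cdot)$ are therefore intervals, and the trajectory is monotone.

Tails of an optimal trajectory are optimal, and $v$ is locally integrable because $c(v)\ge c'(0)v$. Hence $V(t)=V^*(x(t))$ and $p(t)=p^*(x(t))$ are locally absolutely continuous, with

$$
\dot V=rV-L(u)-c(v),\qquad \dot p=(a+v)p-a.
$$

In particular $p^*$ is continuous on the range of the trajectory, and item 1 applies in the interior of this range.

**3.** At almost every time with $\dot x\ne0$, the point $x(t)$ lies in this interior, and $\xi=(V^*)'(x(t))$ exists. Then

$$
rV=L(u)+c(v)+\xi\dot x\ge H(x,\xi,p)\ge rV.
$$

At almost every time with $\dot x=0$ and $x>0$, we have $\dot V=0$. Indeed, either $V^*$ is Lipschitz near $x(t)$, or the trajectory is locally constant. Taking $\xi=\xi^\sharp$, we get

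$$
rV=L(u)+c(v)+\xi\dot x\ge H^{\max}(x,p)\ge rV.
$$

The last inequality holds because the controls $(u^\sharp,v^\sharp)$ keep $x$ constant forever.

In both cases $rV=H(x,\xi,p)$, and $(u,v)$ are the minimizing controls. The curve is therefore a characteristic.

Finally, $V^*(0)=0$. An optimal trajectory from $0$ thus has $u=v=0$ and $T_b=+\infty$. It follows that $p\equiv1$ and $x\equiv0$. ∎
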